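# The Recovery Matrix Rank Condition via a Single Input Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Kulić, Mou and Hirche introduced a matrix, built from a segment of an optimal trajectory, whose kernel is used to recover the weights of the cost function. Their main theorem says that a one-dimensional kernel determines the (nonzero) weight vector up to a nonzero factor. This article gives a short proof that constructs no costates: if the kernel gave the wrong weights, one variation of the observed inputs would lower the cost. The proof uses only the chain rule and linear algebra. For free-end problems it needs only differentiable dynamics and features. For fixed-end and infinite-horizon problems it also needs a regularity condition, which the original proof uses implicitly. An example shows that the theorem fails if this condition is simply omitted. The same variation settles exactly when it fails: the recovered vector is always a multiple of the true weights, and the factor is nonzero if and only if the state block of the matrix has full column rank.

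## 1 Introduction

Inverse optimal control (IOC) asks which cost function makes an observed motion optimal. When the cost is a weighted sum of known features, the unknowns are the weights. Jin et al. (2021) treated the case in which only a segment of the motion is observed. They associated a *recovery matrix* with the segment, and their Theorem 1 identifies the weights when the kernel of this matrix is a line. The aim of this article is to prove that theorem more simply.

### 1.1 Related Work

The derivations known to us fall into two groups. The first works with a sequence of costates. Jin et al. (2021) obtain costate equations from the Karush–Kuhn–Tucker (KKT) conditions for finite horizons, and from the Bellman equation for the infinite horizon. They restrict these equations to the segment and eliminate all costates but one. Liang et al. (2020) proceed in the same way. Molloy et al. (2020) prove a related rank criterion from two minimum principles, assuming continuously differentiable data and invertible state Jacobians.

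The second group regards the states as functions of the inputs, and is closest to this article. Menner et al. (2019) observe that an optimal segment solves a problem with both endpoints fixed, and write down the KKT conditions of that problem. Jin et al. (2023, proof of Lemma 1) linearize the dynamics to express the gradient of a full-horizon cost through a recovery matrix, for use in learning from corrections. Lemma 1 below is a segment version of their calculation.

The other ideas we use are classical. Producing a descent direction from a rank condition is the argument behind the Lagrange multiplier rule. The endpoint correction in Section 4 goes back to Lyusternik (1934), and the use of Brouwer's theorem to avoid continuous differentiability follows Halkin (1974a). It is also well known that optimal trajectories can be abnormal, even on an infinite horizon (Halkin, 1974b).

### 1.2 Contributions

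The original proof constructs a vector in the kernel of the recovery matrix and invokes the rank condition last. We start from the rank condition and use it to construct a variation of the inputs. This gives the following results for differentiable dynamics and features and a nonzero weight vector.

1. The recovery theorem has an elementary proof in all three original settings, under no more regularity than the original proof uses (Theorem 1).
2. Without that regularity, the conclusion holds under the rank condition if and only if the recovered weight vector is nonzero (Theorem 2). A zero vector can occur (Example 1).

Section 2 fixes the setting. Section 3 contains the whole proof of the recovery theorem. Section 4, on which Section 3 does not depend, removes the regularity assumption. Section 5 concludes.

### Notation

A prime denotes transposition, $\operatorname{col}\{\cdot\}$ is the column formed from its arguments, and $u_{i:j}=\operatorname{col}\{u_i,\dots,u_j\}$. The symbol $o(\varepsilon)$ refers to $\varepsilon\downarrow0$.

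## 2 Problem Formulation

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be differentiable, and consider

$$
x_{k+1}=f(x_k,u_k),\qquad x_0\ \text{given}. \tag{1}
$$

Let $\phi=\operatorname{col}\{\phi_1,\dots,\phi_r\}$ be a vector of differentiable candidate features.

**Assumption 1.** The candidates include the relevant features, that is, those that make up the true running cost. The true weight vector $\omega$ is nonzero.

Extend $\omega$ to $\bar\omega\in\mathbb R^r$ by giving the other candidates weight zero. The trajectory $\xi=\{(x_k^*,u_k^*)\}$ locally minimizes

$$
J=\sum_{k=0}^{T}\bar\omega'\phi(x_k,u_k) \tag{2}
$$

subject to (1), in one of three settings:

- **(I)** $T$ is finite and $x_{T+1}$ is free;
- **(II)** $T$ is finite and $x_{T+1}=x_{\rm goal}$ is prescribed;
- **(III)** $T=\infty$, costs are limits of partial sums, and $J(\xi)$ is finite.

Here "locally" means among the trajectories that stay within some distance $\rho\in(0,\infty]$ of $\xi$ at every time. We observe $(x_k^*,u_k^*)$ for $t\le k\le t+l$, where $0\le t<t+l\le T$. We write $N=t+l+1$ for the first time after the segment.

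In setting (III), let $W(x)$ be the optimal cost-to-go from $x_N=x$. This is the infimum of the cost from time $N$ on, over continuations that stay within distance $\rho$ of $\xi$.

**Assumption 2 (Regularity).** In setting (I), nothing is required. In setting (II), the terminal constraint has a multiplier: for some $\nu\in\mathbb R^n$, the function $J+\nu'x_{T+1}$ of the inputs is stationary at $u^*_{0:T}$. In setting (III), there is a constant $K$ such that

$$
W(x)\le W(x_N^*)+K\|x-x_N^*\|\qquad\text{for all $x$ near $x_N^*$}. \tag{3}
$$

**Remark.** Assumption 2 is not listed in the theorem of Jin et al. (2021), but it follows from what their Section 3.1 takes for granted. In setting (II), they posit multipliers that make their Lagrangian stationary. On solutions of (1) that Lagrangian equals $J+\lambda_{\rm goal}'(x_{T+1}-x_{\rm goal})$, so $\nu=\lambda_{\rm goal}$ serves. In setting (III), they differentiate the cost-to-go, and differentiability at $x_N^*$ implies (3). They also use $\bar\omega\ne0$. Example 1 below shows that their statement needs some regularity in both (II) and (III).

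## 3 The Recovery Matrix

This section recalls the recovery matrix, identifies its transpose as a Jacobian, and proves the recovery theorem.

### 3.1 Definition of the Recovery Matrix

Let $A_k,B_k$ be the Jacobians of $f$ with respect to $x$ and $u$ at $(x_k^*,u_k^*)$, and let $P_k,Q_k$ be those of $\phi$.

**Definition 1 (Jin et al., 2021).** The recovery matrix of the segment is $H=[\,H_1\ \ H_2\,]\in\mathbb R^{ml\times(r+n)}$, with

$$
H_1=F_uF_x^{-1}\Phi_x+\Phi_u,\qquad H_2=F_uF_x^{-1}V, \tag{4}
$$

where

$$
F_x=\begin{bmatrix}I&-A_{t+1}'&&\\&I&\ddots&\\&&\ddots&-A_{t+l-1}'\\&&&I\end{bmatrix},
\qquad
\begin{aligned}
F_u&=\operatorname{diag}(B_t',\dots,B_{t+l-1}'),\\
\Phi_x&=[\,P_{t+1}\ \cdots\ P_{t+l}\,]',\\
\Phi_u&=[\,Q_t\ \cdots\ Q_{t+l-1}\,]',\\
V&=[\,0\ \cdots\ 0\ \ A_{t+l}\,]'.
\end{aligned}
$$

To interpret $H$, start (1) at $x_t^*$ and apply arbitrary inputs $v=u_{t:t+l-1}$, followed by $u_{t+l}=u^*_{t+l}$. Record the accumulated features and the state reached:

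$$
S(v)=\sum_{k=t}^{t+l}\phi(x_k,u_k),\qquad X(v)=x_N.
$$

The observed segment corresponds to $v^*=u^*_{t:t+l-1}$.

**Lemma 1 (Jacobian Property).** The Jacobians of $S$ and $X$ at $v^*$ are $H_1'$ and $H_2'$, respectively.

*Proof.* Both maps are differentiable by the chain rule. Let $z_k$ be the derivative of $x_k$ in a direction $d=d_{t:t+l-1}$, and put $z=z_{t+1:t+l}$. Then $z_t=0$ and $z_{k+1}=A_kz_k+B_kd_k$ for $t\le k<t+l$, which reads $F_x'z=F_u'd$. Since $x_t$ and $u_{t+l}$ are held fixed, the derivatives of $S$ and $X$ in the direction $d$ are $\Phi_x'z+\Phi_u'd$ and $V'z$. By (4), these equal $H_1'd$ and $H_2'd$. ∎

### 3.2 Recovery of the Weights

**Theorem 1 (Jin et al., 2021, Theorem 1).** Let Assumptions 1 and 2 hold, in any of the settings (I)–(III). Suppose that

$$
\operatorname{rank}H=r+n-1, \tag{5}
$$

and let $\operatorname{col}\{\hat\omega,\hat\lambda\}$ be a nonzero vector in $\ker H$, with $\hat\omega\in\mathbb R^r$. Then $\hat\omega=c\bar\omega$ for some $c\neq0$. That is, the entries of $\hat\omega$ for the relevant features form $c\omega$, and its other entries vanish.

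*Proof.* Since $\bar\omega\ne0$, it suffices to show that $\bar\omega$ is a multiple of $\hat\omega$. Suppose it is not, and choose $p\in\mathbb R^r$ with $\hat\omega'p=0$ and $\bar\omega'p=-1$.

By (5), $\operatorname{col}\{\hat\omega,\hat\lambda\}$ spans $\ker H$. So $\operatorname{col}\{p,0\}$ is orthogonal to $\ker H$, and therefore equals $H'd$ for some $d$. Thus

$$
\bar\omega'H_1'd=-1,\qquad H_2'd=0. \tag{6}
$$

Replace the inputs $v^*$ by $v^*+\varepsilon d$. By Lemma 1, *the cost incurred before time $N$ changes by $-\varepsilon+o(\varepsilon)$, while $x_N$ changes by only $o(\varepsilon)$.*

If $T$ is finite, keep all later inputs. The remaining cost and $x_{T+1}$ are then differentiable functions of $x_N$, so they change by $o(\varepsilon)$. Hence $J+\nu'x_{T+1}$ changes by $-\varepsilon+o(\varepsilon)$, for every $\nu$. This contradicts minimality in setting (I), on taking $\nu=0$, and it contradicts Assumption 2 in setting (II).

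If $T=\infty$, then by (3) the cost-to-go rises by at most $o(\varepsilon)$. For small $\varepsilon$, a continuation whose cost exceeds $W(x_N^*)$ by at most $\varepsilon/2$ therefore exists. It completes a trajectory cheaper than $\xi$, again contradicting minimality. ∎

**Remark.** Two variants need no new argument. A differentiable terminal cost $h(x_{T+1})$ can take the place of $\nu'x_{T+1}$. In setting (III), one may instead take $W$ to be the unrestricted cost-to-go and assume that $\xi$ satisfies Bellman's equation. The contradiction then comes from summing $W(x)\le\bar\omega'\phi(x,u)+W(f(x,u))$ over the varied segment, since equality holds along $\xi$.

### 3.3 Relationship with Prior Work

In Jin et al. (2021), the work is done before the theorem is stated, in showing that $H_1\bar\omega+H_2\lambda_N=0$ for some costate $\lambda_N$. The proof above never establishes or uses this identity. This has three consequences.

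1. The two Lagrangians, the KKT theorem, the differentiated Bellman equation, and the partition and elimination of the costate equations are all dispensed with. The only matrix calculation is Lemma 1, which unpacks the definition of $H$.
2. One variation serves all three settings. The setting enters only in checking that an $o(\varepsilon)$ error in $x_N$ cannot offset a gain of $\varepsilon$.
3. The infinite horizon requires a one-sided bound on the cost-to-go at one state, instead of differentiability along the segment.

The proof also needs neither the minimum principles and invertible Jacobians of Molloy et al. (2020), nor the auxiliary constrained problem and KKT conditions of Menner et al. (2019).

## 4 Recovery without Regularity

We now drop Assumption 2. The variation (6) misses $x_N^*$ by $o(\varepsilon)$, and regularity served only to make this error harmless. When $H_2$ has full column rank, the error can be removed inside the segment.

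**Lemma 2 (Rejoining Property).** If $\operatorname{rank}H_2=n$ and $H_2'd=0$, then for small $\varepsilon>0$ there are inputs $v_\varepsilon=v^*+\varepsilon d+o(\varepsilon)$ with $X(v_\varepsilon)=x_N^*$.

*Proof.* The proof is given in Appendix A. ∎

**Theorem 2.** Let Assumption 1 and the rank condition (5) hold, in any of the settings (I)–(III). Let $\operatorname{col}\{\hat\omega,\hat\lambda\}$ be a nonzero vector in $\ker H$. Then $\hat\omega=c\bar\omega$ for some $c\in\mathbb R$, and $c\ne0$ if and only if $\operatorname{rank}H_2=n$.

*Proof.* If $\hat\omega=0$, then $c=0$. In this case $H_2\hat\lambda=0$ with $\hat\lambda\ne0$, so $\operatorname{rank}H_2<n$.

Let $\hat\omega\ne0$. The line $\ker H$ then contains no vector $\operatorname{col}\{0,\mu\}$ with $\mu\ne0$, so $\operatorname{rank}H_2=n$. Suppose that $\bar\omega$ is not a multiple of $\hat\omega$. Take $d$ as in (6), whose construction did not use Assumption 2. Replace $v^*$ by the inputs $v_\varepsilon$ of Lemma 2, and keep all other inputs.

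The new trajectory coincides with $\xi$ from time $N$ on. It is therefore feasible in every setting, and it tends uniformly to $\xi$ as $\varepsilon\downarrow0$. By Lemma 1 its cost is $J(\xi)-\varepsilon+o(\varepsilon)$, which contradicts minimality. So $\bar\omega$ is a multiple of $\hat\omega$, and $\bar\omega\ne0$ gives $\hat\omega=c\bar\omega$ with $c\ne0$. ∎

**Remark.** The conclusion of Theorem 1 requires $\hat\omega\ne0$, so Theorem 2 proves that conclusion in every instance of (5) in which it is true. The condition can be checked from the segment alone. In particular, under (5), a kernel vector normalized by $\sum_i\hat\omega_i=1$ always gives the true weights up to scale. Liang et al. (2020) call the condition $\operatorname{rank}H_2=n$ *data effectiveness*, and use it to eliminate the last costate.

**Example 1.** The value $c=0$ occurs in both (II) and (III). Take $n=m=r=1$ and

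$$
f(x,u)=x+u^2,\qquad \phi(x,u)=x+u+u^2,\qquad \omega=1,\qquad x_0=0.
$$

In setting (II) with $x_{\rm goal}=0$, the zero trajectory is the only feasible one, so it is optimal.

In setting (III), any nonzero input makes $x_k$ increase to a limit $L\in(0,\infty]$. If $L$ is finite, then $u_k\to0$ and the running cost tends to $L>0$. If $L=\infty$, the running cost is at least $x_k-\tfrac14$, which tends to infinity. Either way $J=\infty$, so the zero trajectory is again optimal.

On any segment of the zero trajectory, $B_k=0$ and $Q_k=1$. Every row of $H$ is therefore $[\,1\ \ 0\,]$. The rank condition (5) holds, but $\ker H$ is spanned by $\operatorname{col}\{0,1\}$, so $\hat\omega=0$.

## 5 Conclusions

The transposed recovery matrix sends a variation of the inputs to the resulting variations of the accumulated features and the end state. Under the rank condition, wrong weights would give a variation that lowers the cost and preserves the end state to first order. This proves the recovery theorem for free-end problems, and for fixed-end and infinite-horizon problems under the regularity implicit in the original proof. Without that regularity, the only possible failure is a zero estimate, which is visible in the data.

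## References

Halkin H (1974a) Implicit functions and optimization problems without continuous differentiability of the data. *SIAM Journal on Control* 12(2): 229–236.

Halkin H (1974b) Necessary conditions for optimal control problems with infinite horizons. *Econometrica* 42(2): 267–272.

Jin W, Kulić D, Mou S and Hirche S (2021) Inverse optimal control from incomplete trajectory observations. *The International Journal of Robotics Research* 40(6–7): 848–865. arXiv:1803.07696.

Jin W, Murphey TD, Lu Z and Mou S (2023) Learning from human directional corrections. *IEEE Transactions on Robotics* 39(1). arXiv:2011.15014.

Liang Z, Jin W and Mou S (2020) Learning objective functions incrementally by inverse optimal control. arXiv:2010.15034.

Lyusternik LA (1934) On conditional extrema of functionals (in Russian). *Matematicheskii Sbornik* 41(3): 390–401.

Menner M, Worsnop P and Zeilinger MN (2019) Constrained inverse optimal control with application to a human manipulation task. *IEEE Transactions on Control Systems Technology*, doi:10.1109/TCST.2019.2955663. arXiv:1812.11600.

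Molloy TL, Ford JJ and Perez T (2020) Online inverse optimal control for control-constrained discrete-time systems on finite and infinite horizons. arXiv:2005.06153.

## Appendix A Proof of Lemma 2

We use Brouwer's theorem: a continuous map of a closed ball in $\mathbb R^n$ into itself has a fixed point.

Since $\operatorname{rank}H_2=n$, there is a matrix $R$ with $H_2'R=I$. On the ball $\|y\|\le\varepsilon$ in $\mathbb R^n$, define the continuous map

$$
g_\varepsilon(y)=y+x_N^*-X(v^*+\varepsilon d+Ry).
$$

The increment $\varepsilon d+Ry$ has norm at most $(\|d\|+\|R\|)\varepsilon$, and $H_2'(\varepsilon d+Ry)=y$. By Lemma 1, $g_\varepsilon(y)=o(\varepsilon)$ uniformly on the ball.

For small $\varepsilon$, the map $g_\varepsilon$ therefore sends the ball into itself, and has a fixed point $y_\varepsilon=g_\varepsilon(y_\varepsilon)=o(\varepsilon)$. Put $v_\varepsilon=v^*+\varepsilon d+Ry_\varepsilon$. The fixed-point equation says that $X(v_\varepsilon)=x_N^*$. ∎
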